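# Finding Strong Pareto Optimal Solutions with Many Agents: Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number $n$ of agents affects the cost of finding a strong $\varepsilon$-Pareto optimal solution of convex, $L$-smooth objectives, when each query returns the values and gradients of all agents. For weak Pareto optimality this cost does not depend on $n$. We prove that for strong Pareto optimality it is
$$\Theta\Big(\sqrt{nLR^2/\varepsilon}+n^2\sigma^2R^2/\varepsilon^2\Big),$$
where $R$ bounds the initial level set and $\sigma$ is the noise level. The lower bound holds for all randomized methods, so no rule for reweighting or dropping gradients improves on the equally weighted sum in the worst case. For deterministic methods, the factor $\sqrt n$ remains even when one point is within $32\varepsilon^2/(LR^2)$ of optimal for every agent. This amount of conflict is sharp up to a constant factor: below it, the dependence on $n$ disappears.

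## 1 Introduction

When learning agents share an environment but not a reward function, a basic requirement on their joint solution is Pareto optimality: no agent can gain unless another loses. The weak form of this requirement only asks that the agents cannot all gain together. The two can be far apart, because a solution is weakly optimal as soon as one agent reaches its own optimum.

Le and Ta [1] showed that this difference matters in multi-agent reinforcement learning (MARL). The Multiple Gradient Descent Algorithm (MGDA) [2, 3] stalls once its fastest agent converges. Their method MGDA++ drops small gradients in order to reach strong Pareto solutions. They analyze two convex, smooth objectives and leave a general number of objectives for future work.

For general $n$, convergence itself is easy to obtain, since every minimizer of the average objective is strongly optimal. However, an error of $\varepsilon/n$ in the average can hide a loss of $\varepsilon$ for one agent, so this approach slows down as agents are added. A method that sees every gradient might be expected to find the neglected agent and avoid the slowdown. Rates independent of $n$ are indeed known for weak optimality [4], and for nearly aligned objectives with known optimal values [5].

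In this paper, we show that the slowdown belongs to strong Pareto optimality itself. Our contributions are:

- We determine the query complexity of $\varepsilon$-Pareto optimality, under the definition and assumptions of [1], up to universal constants. The result covers every $n$, randomized methods, and exact or noisy gradients (Theorem 5).
- We show that deterministic methods pay the full factor $\sqrt n$ even when the whole Pareto set is near the starting point and the agents barely disagree (Theorem 7).
- We locate the amount of disagreement at which $n$ starts to matter. For both deterministic and randomized methods it is of order $\varepsilon^2/(LR^2)$, far below the target accuracy (Proposition 6 and Theorem 7).

## 2 Background and Motivations

### 2.1 Problem settings of multi-objective optimization

**Notations.** Norms are Euclidean, $e_i$ is the $i$-th coordinate vector, $[n]=\{1,\dots,n\}$, and $\Delta_n$ is the probability simplex. The order $\preceq$ is entrywise. A bar denotes the average over agents, as in $\bar F=\frac1n\sum_iF_i$.

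Agent $i$ has a loss $F_i:\mathbb R^m\to\mathbb R$ of the joint parameters, and $F=(F_1,\dots,F_n)$.

**Definition 1** ([1]). A point $z$ is (strongly) *Pareto optimal* if no $x$ has $F(x)\preceq F(z)$ and $F(x)\ne F(z)$. A point $x$ is *$\varepsilon$-Pareto optimal* if $F(x)\preceq F(z)+\varepsilon$ for some Pareto optimal $z$.

We use the assumptions of [1], with a name for the radius.

**Assumption 1.** Each $F_i$ is convex, is $L$-smooth, and attains its minimum $F_i^*$.

**Assumption 2.** The set $\Gamma=\{x:\bar F(x)\le\bar F(x_0)\}$ lies within distance $R$ of the starting point $x_0$.

### 2.2 Problem settings of first-order methods

A *query* at $x$ returns unbiased estimates of $F_i(x)$ and $\nabla F_i(x)$ for **all** $i$. Each value has mean squared error at most $\sigma^2R^2$, and each gradient at most $\sigma^2$. The noise is fresh at every query. Within a query, the errors of different agents may be correlated, as they are for estimates computed from a shared trajectory. The oracle is *exact* if $\sigma=0$.

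A method knows $n,m,L,R,\sigma,\varepsilon$. It may query arbitrary points, with unlimited memory and computation. It must return an $\varepsilon$-Pareto optimal point with probability at least $2/3$, for every admissible problem and oracle. Its cost is its worst-case number of queries over all dimensions $m$.

We use the following result of Lan [6]. For a convex, $L$-smooth function on a ball of radius $R$, with unbiased gradients of variance at most $\sigma^2$, accelerated stochastic approximation has expected error $O(LR^2/T^2+\sigma R/\sqrt T)$ after $T$ queries.

Applied to $F_1$ alone, on a ball containing a minimizer of $F_1$, this method gives approximate weak optimality at a cost independent of $n$. Applied to $\bar F$, it gives the standard baseline for strong optimality.

**Proposition 1.** *Under Assumptions 1 and 2, for $\varepsilon\le LR^2$, an $\varepsilon$-Pareto optimal point can be found with $O(\sqrt{nLR^2/\varepsilon}+n^2\sigma^2R^2/\varepsilon^2)$ queries.*

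*Proof.* The averaged gradient estimate has variance at most $\sigma^2$, and $\bar F$ has a minimizer in $\Gamma$. By Markov's inequality, the stated number of queries gives $\bar F(x)\le\min\bar F+\varepsilon/n$ with probability at least $2/3$.

The convex function $\bar F$ has one nonempty bounded sublevel set, so all its sublevel sets are compact. It therefore has a minimizer $z$ on $\{z:F(z)\preceq F(x)\}$, and this $z$ is Pareto optimal. The numbers $F_i(x)-F_i(z)$ are nonnegative and sum to at most $\varepsilon$. ∎

### 2.3 The difficulty of serving many agents

The baseline discards most of what it observes, since it only uses the average of the $n$ gradients. This leads to our question.

> *Can a method that treats the agents individually reach strong Pareto optimality with fewer queries?*

A commons game suggests the answer. Agent $i$ takes an amount $t_i\in[0,1]$ of a resource and has loss $\frac1n\sum_lt_l^2-t_i$. Suppose that accurately solving a side problem waives the term $t_j^2/n$ of one unknown agent $j$. Every strong Pareto solution then has $t_j=1$. This is worth a constant to agent $j$, but the side problem only affects the losses at scale $1/n$. Setting every $t_i=1$ as a precaution does not help: it gives everyone loss about $0$, whereas $t_i=1/2$ gives about $-1/4$. A method therefore has to solve the side problem.

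## 3 The complexity of strong Pareto optimality

Replacing $F$ by $F(x_0+R\,\cdot)/(LR^2)$, we assume in all lower bound constructions that
$$x_0=0,\qquad L=R=1,\qquad \varepsilon\le10^{-4}.$$
We count the output of a method as one additional query.

### 3.1 Smoothing all objectives at once

For a proper closed convex function $\varphi$, let $P_\varphi(q)$ be the minimizer of $\varphi(y)+\frac12\|q-y\|^2$. The minimum value $M_\varphi(q)$ is the Moreau envelope. It is convex and $1$-smooth, with gradient $q-P_\varphi(q)$ [7, Chapter 6].

Let $\varphi$ be such a function of $y=(x,w)\in\mathbb R^n\times\mathbb R^d$, with a bounded domain containing $0$. For $g>0$, define
$$f_i(y)=\varphi(y)-gy_i,\qquad F_i(q)=\min_y\Big\{f_i(y)+\tfrac12\|q-y-ge_i\|^2\Big\}.\tag{1}$$
We call $F$ the *smoothing* of $\varphi$. Its *answer* at $q$ is the list of exact values and gradients there.

**Lemma 2.** *The smoothing satisfies Assumption 1, with $F_i^*=\min f_i$. Let $y=P_\varphi(q)$.*

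*(a) If another such function $\varphi'$ has $\varphi'(y)=\varphi(y)$ and $\varphi'\ge\varphi$ near $y$, then $P_{\varphi'}(q)=y$, and both smoothings give the same answer at $q$.*

*(b) If $q$ is Pareto optimal for $F$, then $\|q-y\|\le g$.*

*(c) Suppose $f_j\le c$ at every Pareto optimal point of $f$. If $q$ is $\varepsilon$-Pareto optimal for $F$, then $f_j(y)\le c+g^2+\varepsilon$.*

*(d) If $q\in\Gamma$ and $a=\frac gn\sum_{i\in[n]}e_i$, then $\bar f(y)+\frac12\|q-y-a\|^2\le\bar f(0)+\frac{g^2}{2n}$.*

*Proof.* Expanding the square gives $F_i(q)=M_\varphi(q)-gq_i+g^2/2$. Thus $F_i$ is convex and $1$-smooth, the minimum in (1) is attained at $P_\varphi(q)$ for every $i$, and $\nabla F_i(q)=q-y-ge_i$. By (1), shifting a minimizer of $f_i$ by $ge_i$ gives a minimizer of $F_i$ with the same value.

For (a), $y$ is a local, hence global, minimizer of $\varphi'+\frac12\|q-\cdot\|^2$. The answer depends only on $q$, $y$ and $\varphi(y)$.

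For (b), a Pareto optimal $q$ has no common descent direction, so $\sum_i\lambda_i\nabla F_i(q)=0$ for some $\lambda\in\Delta_n$. This means $q-y=g\sum_i\lambda_ie_i$.

For (c), let $q^*$ be Pareto optimal with $F(q)\preceq F(q^*)+\varepsilon$, and let $y^*=P_\varphi(q^*)$. If some $y'$ dominated $y^*$ for $f$, then $y'+q^*-y^*$ would dominate $q^*$ by (1). Hence $f_j(y^*)\le c$. With $\lambda$ as in (b) for $q^*$,
$$f_j(y)\le F_j(q)\le f_j(y^*)+\tfrac{g^2}2\|\lambda-e_j\|^2+\varepsilon\le c+g^2+\varepsilon.$$

For (d), averaging (1) shows that $\bar F(q)$ equals $\min_{y'}\{\bar f(y')+\frac12\|q-y'-a\|^2\}$ plus a constant, with the minimum attained at $y$. Bound $\bar F(0)$ by taking $y'=0$, and use $\|a\|^2=g^2/n$. ∎

### 3.2 Hiding a small common gain

The side problem is the classical chain of Nemirovski and Yudin [8], smoothed as in [9] and randomized as in [10]. We include a proof because our queries may be unbounded.

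Fix an integer $K\ge1$ and $0<\delta\le1/(32K^2)$. Put $\rho=4\delta\sqrt K$, so that $2K\rho^2\le\delta$ and $\rho\le1/8$. Split $d=KD$ coordinates into $K$ blocks of size $D$. Independently for each $k$, let $v_k$ be a uniformly random coordinate vector of block $k$. Define
$$u_k(w)=\max_{l\le k}\big\{\delta-2(l-1)\rho^2-\rho\langle v_l,w\rangle\big\}\quad\text{for }\|w\|\le\tfrac12,$$
with value $+\infty$ elsewhere, and let $u=u_K$. Call $w$ *$k$-blind* if $|\langle v_l,w\rangle|\le\rho\|w\|/2$ for all $l\ge k$.

**Lemma 3.** *We have $u(0)=\delta$ and $\min u\le-\delta$. If $w$ is $k$-blind and $p=P_{u_k}(w)$, then $P_u(w)=p$ and $u(p)=u_k(p)\ge0$. A point independent of $v_k,\dots,v_K$ fails to be $k$-blind with probability at most $4K/(\rho^2D)$.*

*Proof.* Evaluating $u$ at $0$ and at $\sum_lv_l/(2\sqrt K)$ gives the first claim.

The optimality condition for $p$ is $(1+\nu)p=w+\rho v$, with $\nu\ge0$ and $v\in\operatorname{conv}\{v_1,\dots,v_k\}$. Hence $\|w\|/(1+\nu)\le\frac12+\rho\le1$. Blindness gives $\langle v_k,p\rangle\le3\rho/2$, and $\langle v_l,p\rangle\ge-\rho/2$ for $l>k$. So at $p$, piece $k$ is at least $\delta-2k\rho^2+\rho^2/2\ge0$, and every later piece is at most this number. Thus $u(p)=u_k(p)\ge0$. Since $u\ge u_k$, also $P_u(w)=p$.

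Finally, at most $4/\rho^2$ coordinates of $w$ exceed $\rho\|w\|/2$ in absolute value. A union bound over $l$ gives the last claim. ∎

### 3.3 The commons with a hidden exemption

Set $\delta=20\varepsilon/n$, $g=\sqrt\varepsilon$ and $s=20\sqrt\varepsilon$. Write $t_i=\frac12+x_i/s$, so that $gx_i=n\delta(t_i-\frac12)$. Let $u$ be a chain with this $\delta$. On the domain $t\in[0,1]^n$, $\|w\|\le\frac12$, define
$$\varphi^{(0)}=\delta\sum_it_i^2+u(w),\qquad 
\varphi^{(j)}=\delta\sum_{i\ne j}t_i^2+\max\{\delta t_j^2+u(w),\,0\}\quad(j\in[n]).$$
These functions are convex. Let $F^{(0)},\dots,F^{(n)}$ be their smoothings.

**Lemma 4.** *Each $F^{(j)}$, $j\in[n]$, satisfies Assumption 2. Suppose $y=P_{\varphi^{(0)}}(q)=(x,p)$ has $u(p)\ge0$. Then all $F^{(j)}$ give the same answer at $q$ as $F^{(0)}$, and $q$ is $\varepsilon$-Pareto optimal for at most $5n/8$ of $F^{(1)},\dots,F^{(n)}$.*

*Proof.* For $\varphi^{(j)}$, the identity $t^2-t+\frac12=(t-\frac12)^2+\frac14$ gives
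$$\bar f(x,w)=\frac{n\delta}4+\frac{\delta\|x\|^2}{s^2}+\max\{u(w),-\delta t_j^2\}.$$
The last term is at least $-\delta$, and equals $\delta$ at the origin. Let $q'\in\Gamma$ have proximal point $y'=(x',w')$. Lemma 2(d) yields
$$\delta\|x'\|^2/s^2+\tfrac12\|q'-y'-a\|^2\le3\delta.$$
Therefore $\|q'\|\le\frac12+\sqrt3s+\sqrt{6\delta}+g\le\frac12+47\sqrt\varepsilon\le1$.

Next, we show that $f_j\le0$ at every Pareto optimal point of the objectives $f$ built from $\varphi^{(j)}$.

1. Setting $t_j=1$ and moving $w$ to a minimizer of $u$ makes the maximum in $\varphi^{(j)}$ zero. This harms nobody. It strictly helps agent $j$ unless $t_j=1$ and the maximum was already zero, so both hold at a Pareto optimal point.
2. Let $S=\sum_{i\ne j}t_i$. Lowering every positive $t_i$, $i\ne j$, by a small $h>0$ changes each loss by at most $\delta h(n-2S)+O(h^2)$. Pareto optimality thus forces $S\le n/2$.

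Together these give $f_j=\delta\sum_{i\ne j}t_i^2-n\delta/2\le0$.

Now let $q$ and $y$ be as in the statement. We have $\varphi^{(j)}\ge\varphi^{(0)}$, with equality at $y$. By Lemma 2(a), the proximal points and answers agree. With $c=\frac1n\sum_it_i^2$ evaluated at $y$,
$$f_j(y)\ge20\varepsilon\,(c-t_j+\tfrac12).$$
If $q$ is $\varepsilon$-Pareto optimal for $F^{(j)}$, Lemma 2(c) gives $f_j(y)\le2\varepsilon$, and so $t_j\ge c+\frac25$. The fraction of such indices is at most $c/(c+\frac25)^2\le\frac58$. ∎

We can now state the main result.

**Theorem 5.** *Let $n\ge1$, $\sigma\ge0$ and $0<\varepsilon\le10^{-4}LR^2$. Under Assumptions 1 and 2, the optimal number of queries for finding an $\varepsilon$-Pareto optimal point is*
$$\Theta\left(\sqrt{\frac{nLR^2}{\varepsilon}}+\frac{n^2\sigma^2R^2}{\varepsilon^2}\right),$$
*with universal constants.*

*Proof.* Proposition 1 is the upper bound. We prove that each term is a lower bound. In both parts $j$ is uniform on $[n]$, and $o(1)$ refers to $D\to\infty$.

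**1. The first term.** We use the exact oracle, which is admissible for every $\sigma$. Take a chain of length
$$K=\Big\lfloor\sqrt{n/(640\varepsilon)}\Big\rfloor\ge\tfrac1{40}\sqrt{n/\varepsilon}.$$
It satisfies $\delta\le1/(32K^2)$. Suppose a method makes at most $K$ queries, including its output.

Consider a reference run in which query $k$ is answered by the smoothing of $\delta\sum_it_i^2+u_k(w)$. This run does not depend on $j$, and its $k$-th query is independent of $v_k,\dots,v_K$. By Lemma 3, with probability $1-o(1)$, the $w$-part of query $k$ is $k$-blind for every $k$.

On this event, Lemmas 3 and 4 show by induction that the run on every $F^{(j)}$ equals the reference run. Its output is correct for at most $5n/8$ indices. The average success probability is at most $\frac58+o(1)<\frac23$, so the method fails on some instance.

**2. The second term.** Take $K=1$, so that $u(w)=\delta-4\delta\langle v_1,w\rangle$ on the ball. Let $G$ be the smoothing obtained from $\varphi^{(0)}$ by replacing $u$ with the constant $\delta$ on that ball.

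The difference $H=F^{(0)}_i-G_i$ does not depend on $i$. Since $|u-\delta|\le2\delta$ on the ball, $|H|\le2\delta$. The $w$-parts of the two proximal points are the projections of $w+4\delta v_1$ and $w$ onto the ball, so $\|\nabla H\|\le4\delta$.

We hide $H$ with Bernoulli noise, as in [11]. Assume $\sigma>0$ and put $\pi=16\delta^2/\sigma^2$. Suppose a method makes $T\le1/(50\pi)$ queries. By part 1 we may assume $T\ge1$, so $\pi<1$. At each query, draw $\xi\sim\mathrm{Bernoulli}(\pi)$ and return the values and gradients of
$$F_i^{(j)}+(\xi/\pi-1)H,\qquad i\in[n].$$
These estimates are unbiased, with mean squared errors at most $16\delta^2/\pi=\sigma^2$.

In the reference run, answer every query with $G$. This run is independent of $j$, $v_1$ and the draws $\xi$. With probability at least $\frac{49}{50}-o(1)$, all $T$ draws are zero, and all its queries and its output have $1$-blind $w$-parts. The true run then equals the reference run by Lemmas 3 and 4. The success probability is at most $\frac58+\frac1{50}+o(1)<\frac23$. Hence a correct method needs
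$$T>\frac1{50\pi}=\frac{n^2\sigma^2}{320000\,\varepsilon^2}.\qquad∎$$

**Remark 1** (Independent errors). If the errors of different agents are independent, the second term becomes $\Theta(n\sigma^2R^2/\varepsilon^2)$. For the upper bound, the averaged gradient has variance at most $\sigma^2/n$. For the lower bound, give each agent its own draw $\xi_i$ and take $T\le1/(50n\pi)$.

**Remark 2** (Size of the Pareto set). By Lemma 2(b), all Pareto optimal points of $F^{(j)}$ have norm at most $\frac12+11\sqrt{n\varepsilon}$. For $n\le LR^2/(500\varepsilon)$, Theorem 5 therefore holds even if the whole Pareto set is promised to lie within distance $R$ of $x_0$.

## 4 Agents with almost no conflict

The commons contains real trade-offs, and for very large $n$ its Pareto set is large. We now show that the dependence on $n$ survives without either feature. The oracle is exact throughout this section.

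**Definition 2.** A problem has *conflict at most $\gamma$* if some $z$ with $\|z-x_0\|\le R$ satisfies $F_i(z)\le F_i^*+\gamma$ for all $i$.

This is the approximate alignment condition of [5, 12]. When $\gamma$ is small enough, the stopping rule of MGDA++, that all gradients be small, can be met in a number of steps independent of $n$. The proof is the usual argument for relaxation methods.

**Proposition 6.** *Under Assumptions 1 and 2, let $\varepsilon\le LR^2$ and suppose the conflict is at most $\gamma=\varepsilon^2/(16LR^2)$. Start at $x_0$. While some $i$ has $\|\nabla F_i(x)\|>\varepsilon/(2R)$, replace $x$ by $x-\nabla F_i(x)/(4L)$. This stops at an $\varepsilon$-Pareto optimal point within $64(LR^2/\varepsilon)^2$ steps.*

*Proof.* Let $z$ be as in Definition 2. At each step, convexity and smoothness give
$$\langle\nabla F_i(x),x-z\rangle\ge F_i(x)-F_i^*-\gamma\ge\frac{\|\nabla F_i(x)\|^2}{2L}-\gamma\ge\frac{\|\nabla F_i(x)\|^2}{4L}.$$
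So $\|x-z\|^2$ decreases by at least $\|\nabla F_i(x)\|^2/(16L^2)\ge\varepsilon^2/(64L^2R^2)$. At termination $\|x-z\|\le R$, and hence $F_i(x)\le F_i(z)+\varepsilon/2\le F_i^*+\varepsilon$ for every $i$. ∎

Increasing the conflict by a constant factor brings back the dependence on $n$.

**Theorem 7.** *Let $n\ge1$ and $0<\varepsilon\le10^{-4}LR^2$. Consider the problems that satisfy Assumptions 1 and 2, have their whole Pareto set within distance $R$ of $x_0$, and have conflict at most $32\varepsilon^2/(LR^2)$. To find an $\varepsilon$-Pareto optimal point on this class,*

*(a) every deterministic method needs at least $\frac1{20}\sqrt{nLR^2/\varepsilon}$ queries, which is optimal up to a constant;*

*(b) every randomized method needs at least $\frac17(nLR^2/\varepsilon)^{1/3}$ queries.*

In both parts we use (1) with $g=8\varepsilon$, and we build $\varphi$ so that one point $z$ minimizes all $f_i$. Then (1) gives $F_i(z)\le F_i^*+g^2/2$, which is the required bound on the conflict.

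*Proof of Theorem 7(a).* We let each query distribute one unit of weight among the agents, and only allow an agent to progress in proportion to the weight it has received. At the end, we give a large gain to an agent that received little. Put
$$K=\Big\lfloor\tfrac1{15}\sqrt{n/\varepsilon}\Big\rfloor\ge\tfrac1{20}\sqrt{n/\varepsilon},\qquad\kappa=\sqrt{\varepsilon/K},\qquad\alpha=3\varepsilon/n.$$
Suppose the method makes $K$ queries, including its output. Every function $\varphi_k$ below is a maximum of affine pieces, restricted to the ball $Y$ of radius $\frac12$ in $\mathbb R^n\times\mathbb R^{2K}$.

**1. The answers.** Start with $\varphi_0(y)=\max_{i\in[n]}(gy_i-\alpha)$ and $b^0=0\in\mathbb R^n$. Given query $q^k$, choose a unit vector $v_k\in\{0\}\times\mathbb R^{2K}$ orthogonal to $q^1,\dots,q^k$ and $v_1,\dots,v_{k-1}$. For $\lambda\in\Delta_n$, let
$$\ell_{k,\lambda}(y)=\sum_i\lambda_i(gy_i-b_i^{k-1})-\kappa\|\lambda\|\langle v_k,y\rangle .$$
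Put $\chi=\max\{\varphi_{k-1},\max_\lambda\ell_{k,\lambda}\}$ and $y^k=P_\chi(q^k)$. Let $\lambda^k$ maximize $\ell_{k,\lambda}(y^k)$, and keep only that piece:
$$\ell_k=\ell_{k,\lambda^k},\qquad\varphi_k=\max\{\varphi_{k-1},\ell_k\},\qquad b_i^k=\min\{\alpha,\ b_i^{k-1}+\kappa^2\lambda_i^k\}.$$
Answer with the smoothing of $\varphi_k$. We claim that
$$P_{\varphi_k}(q^k)=y^k,\qquad gy_i^k-\varphi_k(y^k)\le b_i^k\quad\text{for all }i.\tag{2}$$

The pieces of $\chi$ form a compact family, so the optimality condition for $y^k$ is
$$(1+\nu)y^k=q^k-\zeta,\tag{3}$$
where $\nu y^k$, $\nu\ge0$, is normal to $Y$ at $y^k$, and $\zeta$ is a convex combination of slopes of active pieces. Only the new pieces have a component along $v_k$, and that component is negative. Thus $\omega=\langle v_k,y^k\rangle\ge0$. There are two cases.

- If $\omega=0$, no new piece has positive weight in $\zeta$.
- If $\omega>0$, then $\lambda\mapsto\ell_{k,\lambda}(y^k)$ is strictly concave, because the norm is strictly convex on $\Delta_n$. The only active new piece is then $\ell_k$.

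In both cases (3) uses only pieces of $\varphi_k$, and $\varphi_k(y^k)=\chi(y^k)$. This proves the first half of (2), and it also shows $\omega\le\kappa\|\lambda^k\|$.

The derivative of $\lambda\mapsto\ell_{k,\lambda}(y^k)$ at $\lambda^k$ in direction $e_i-\lambda^k$ is nonpositive, that is,
$$gy_i^k-b_i^{k-1}-\kappa\omega\frac{\lambda_i^k}{\|\lambda^k\|}\le\ell_k(y^k).$$
Hence $gy_i^k-\varphi_k(y^k)\le b_i^{k-1}+\kappa^2\lambda_i^k$. The same quantity is at most $\alpha$, since $\varphi_k\ge\varphi_0$. This proves (2).

**2. Consistency.** For $l>k$, equation (3) gives $\langle v_l,y^k\rangle=0$, and we have $b^k\preceq b^{l-1}$. By (2), $\ell_l(y^k)\le\varphi_k(y^k)$. Lemma 2(a) shows that $\varphi_K$ reproduces all the answers.

**3. The neglected agent.** Averaging over the agents gives an index $j$ with
$$\sum_{k=1}^K\left(\lambda_j^k+\frac{(\lambda_j^k)^2}{\|\lambda^k\|^2}\right)\le\frac{2K}n.\tag{4}$$
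Then $b_j^K\le2\varepsilon/n<\alpha$. By (2), the piece $gy_j-\alpha$ is strictly inactive at every $y^k$. Obtain $\varphi$ from $\varphi_K$ by lowering this piece by $2\varepsilon$. By Lemma 2(a), the answers and proximal points are unchanged. The resulting objectives satisfy
$$f_i\ge-\alpha\ \ (i\ne j),\qquad f_j\ge-\alpha-2\varepsilon.\tag{5}$$

**4. A common minimizer.** Let
$$z=\tfrac14e_j+\sum_k\theta_kv_k,\qquad\theta_k=\frac{\alpha+2\varepsilon\lambda_j^k}{\kappa\|\lambda^k\|}.$$
Using $\|\lambda^k\|\ge n^{-1/2}$ and (4),
$$\|\theta\|\le\frac{\alpha\sqrt{nK}+2\varepsilon\sqrt{2K/n}}\kappa=(3+2\sqrt2)K\sqrt{\varepsilon/n}\le\tfrac25 .$$
So $\|z\|^2\le\frac1{16}+\frac4{25}<\frac14$, and $z\in Y$. Since $gz_j=2\varepsilon$, all $n$ initial pieces now equal $-\alpha$ at $z$. Moreover,
$$\ell_k(z)\le2\varepsilon\lambda_j^k-\kappa\|\lambda^k\|\theta_k=-\alpha.$$
Thus $\varphi(z)=-\alpha$, and $z$ attains every bound in (5).

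Consequently $f_j=-\alpha-2\varepsilon$ at every Pareto optimal point of $f$. But (2) gives $f_j(y^k)>-\alpha$. Since $g^2\le\varepsilon$, Lemma 2(c) shows that no query, including the output, is $\varepsilon$-Pareto optimal.

**5. Boundedness.** By Lemma 2(b), the Pareto set lies within distance $\frac12+g<1$ of the origin. We have $\bar f(0)=0$ and $\min\bar f=-5\varepsilon/n$. Lemma 2(d) then gives $\|q\|\le\frac12+g+\sqrt{11\varepsilon}<1$ on $\Gamma$.

The matching upper bound is Proposition 1, whose method is deterministic when $\sigma=0$. ∎

*Proof of Theorem 7(b).* Let $K=\lfloor(n/(128\varepsilon))^{1/3}\rfloor$. Then $K\ge4$ and $K\ge\frac17(n/\varepsilon)^{1/3}$. Take the chain $u$ of length $K$ with $\delta=1/(32K^2)$. On the domain $\|x\|\le\frac14$, $\|w\|\le\frac12$, define the convex function
$$\varphi^{(j)}(x,w)=\min_{\tau\in[0,1]}\Big\{\max_i\big(gx_i-2\varepsilon\tau\mathbf 1_{i=j}\big)+\max\{u(w)+\tau\delta,0\}\Big\}.$$
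Here $f_i\ge-2\varepsilon\mathbf 1_{i=j}$. Taking $\tau=1$ shows that equality holds for all $i$ when $x=e_j/4$ and $w$ minimizes $u$. The domain has radius at most $\frac34$, and $\bar f(0)-\min\bar f\le\delta+2\varepsilon$ with $\delta\le1/512$. Lemma 2(b) and (d) therefore place the Pareto set and $\Gamma$ in the unit ball.

Suppose a method makes $K$ queries, including its output. In the reference run, answer query $k$ with the smoothing of $\max_igx_i+u_k(w)$ on the same domain. As before, with probability $1-o(1)$, the $w$-part of query $k$ is $k$-blind for all $k$.

On this event, fix a query and let $y$ be its proximal point in the reference run. By Lemma 3 and the optimality condition, $y$ is also the proximal point of
$$\psi(x,w)=g\langle\lambda,x\rangle+u(w)$$
on this domain, for some $\lambda\in\Delta_n$ supported on the largest of $y_1,\dots,y_n$.

Suppose $2\varepsilon\lambda_j\le\delta$. Then $\varphi^{(j)}\ge\psi$ everywhere. Taking $\tau=0$ gives equality at $y$, since $u\ge0$ there. By Lemma 2(a), the true answer is the reference answer. Also $f_j(y)\ge0$, so the query is not $\varepsilon$-Pareto optimal by Lemma 2(c).

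At each query, at most $2\varepsilon/\delta$ indices violate $2\varepsilon\lambda_j\le\delta$. Over the whole reference run there are at most $64\varepsilon K^3\le n/2$ of them. For uniform $j$, the success probability is at most $\frac12+o(1)<\frac23$. ∎

**Remark 3** (The gradient threshold). Proposition 6 uses a threshold of order $\varepsilon/R$, whereas the convergence theorem of [1] permits any threshold below $\sqrt{2L\varepsilon}$. The smaller order is necessary. Let $\varepsilon<LR^2/8$, and give all agents the same Huber loss with slope $4\varepsilon/R<\sqrt{2L\varepsilon}$. At distance $R/2$ from its minimizer, the error is $2\varepsilon-8\varepsilon^2/(LR^2)>\varepsilon$.

**Remark 4** (What is not settled). Theorem 7(b) shows that randomization does not move the conflict threshold. We do not know the optimal randomized dependence on $n$ for this restricted class. For fixed $\varepsilon$, it lies between $n^{1/3}$ and $n^{1/2}$.

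## 5 Related works

**Multi-objective optimization.** Most guarantees for gradient methods concern Pareto stationarity or, for convex objectives, weak optimality. This includes steepest descent [2, 3, 13], its accelerated version [4], and the recent aggregation framework of [14]. Sampaio [15] proves oracle lower bounds for Pareto stationarity by embedding hard scalar problems. Those bounds do not grow with the number of objectives. Zhang et al. [16] show that zero-respecting methods cannot approximate the value of a prescribed lexicographic optimum of two objectives. Definition 1 lets the method choose its Pareto point, which makes the complexity finite.

**Aligned objectives.** The closest study of the dependence on $n$ is by Kretzu, Ullrich and Efroni [5], in the framework of [12]. They prove that one algorithm, equal weights with the Polyak step size, loses a factor $\sqrt n$ on Lipschitz objectives. They then obtain rates independent of $n$, also under approximate alignment, using the optimal values $F_i^*$. Our lower bounds apply to every algorithm. A point with $\max_i(F_i-F_i^*)\le\varepsilon$ is $\varepsilon$-Pareto optimal. Theorem 7 therefore rules out such rates when the optimal values are unknown and the conflict reaches $32\varepsilon^2/(LR^2)$.

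**Lower bound techniques.** Resisting oracles, smoothing, random hidden directions and Bernoulli noise are established tools [8–11]. The ingredients introduced here are the hidden exemption of Lemma 4 and the weighted resisting oracle of Theorem 7(a). A factor $\sqrt n$ also occurs in finite-sum optimization [10], where a query reveals only one summand. It disappears there when a query reveals all summands, as ours do.

## 6 Conclusion

We determined how the cost of strong Pareto optimality depends on the number of agents in the convex, smooth setting of [1]. Serving $n$ agents to accuracy $\varepsilon$ takes as many queries, up to constants, as minimizing one function to accuracy $\varepsilon/n$. This limits every extension of MGDA++, including those with memory or look-ahead queries. The dependence on $n$ begins when the conflict between agents is of order $\varepsilon^2/(LR^2)$. Two directions remain: closing the gap in Remark 4, and identifying structure in Markov games, such as sparse interactions, that lets MARL methods avoid these worst cases.
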